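# A Bicriteria Scheme and a Conditional Dichotomy for the Value at Risk in Discrete Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper concerns polynomially solvable discrete optimization problems whose nonnegative costs are given by any number of scenarios with interval probabilities. For several basic problems the worst-case value at risk is known not to be approximable at all. We ask when it can be approximated within $1+\varepsilon$ if the confidence level may be lowered by $\varepsilon$. The answer depends on one parameter of the set of feasible solutions, its sample dimension. Given an upper bound $d$ on this parameter, a randomized algorithm attains the guarantee in time $2^{O(dU^3/\varepsilon^6)}$ times a polynomial, where $U$ is the sum of the upper probability bounds. For fixed $\varepsilon$ and bounded $U$, this is polynomial for global minimum cuts and $k$-cuts ($k$ fixed) in graphs and hypergraphs, and for shortest undirected cycles. Under an exponential hardness hypothesis on random noisy 3-XOR, exponential dependence on the sample dimension is necessary for every problem. Hence, under this hypothesis and for bounded $U$, a polynomial scheme exists exactly when the sample dimension is logarithmic. The same classification holds for the lower α-mean.**

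## I. Introduction

In a discrete optimization problem $\mathcal P$ we seek a cheapest member of a family $\Phi$ of subsets of a finite set. Uncertain costs are often described by a list of scenarios [1]. A decision maker who is prepared to disregard some unlikely scenarios may then minimize the *value at risk*, the $\alpha$-quantile of the cost [2]. Another option is the *lower $\alpha$-mean*, the average of the quantiles below level $\alpha$ [3].

Kasperski and Zieliński [4] studied these criteria when the scenario probabilities are only known to lie in intervals. For the expected cost they gave an approximation algorithm that applies to every polynomially solvable $\mathcal P$. For the two criteria above, with $0<\alpha<1$, their results were negative: SHORTEST PATH and several other network problems are not approximable at all unless P=NP (see also [5] for the median). This leaves open which problems allow these criteria to be approximated, and whether one general algorithm handles them all.

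Some special cases are understood. With a constant number of scenarios, global minimum cuts can be optimized exactly in graphs [6] and within $1+\varepsilon$ in hypergraphs [7]. If the only question is whether the cost is zero, we obtain minimum label, or hedge, problems. Approximation schemes for these are known for global cuts [8], $k$-cuts [9] and undirected cycles [10], and each relies on the structure of its problem. For chance-constrained covering problems there are algorithms that trade a factor in the cost against a factor in the violation probability [11], [12]. To our knowledge, no polynomial scheme was known for the value at risk of cuts or cycles with general costs and an unbounded number of scenarios.

In this paper we allow a factor $1+\varepsilon$ in the cost and a loss of $\varepsilon$ in the confidence level. We introduce the *sample dimension* $d(\Phi)$. Roughly, it is the number of random scenarios after which no unreliable solution looks reliable. The usual analysis of sampling bounds such quantities by $O(\log|\Phi|)$ [13], but $d(\Phi)$ can be exponentially smaller. Suppose that the sum of the upper probability bounds is at most a constant, as it is for precise probabilities. We prove the following.

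- Given a bound $d\ge d(\Phi)$, a randomized algorithm solves the relaxed problem, for fixed $\varepsilon$, in time $2^{O(d)}$ times a polynomial. It uses $\mathcal P$ only as a black box (Theorem 3).
- The dimension is logarithmic for global cuts, $k$-cuts with fixed $k$, and undirected cycles. These problems therefore have polynomial schemes (Theorem 4).
- Under an exponential hypothesis on random noisy 3-XOR, the exponent is optimal up to a constant factor for *every* $\Phi$. So logarithmic dimension is also necessary for a polynomial scheme. A weaker lower bound follows from the Small Set Expansion Hypothesis (Theorem 5 and Corollary 2).

The algorithmic results are unconditional. They use a hybrid argument and the reweighting method of dense model theorems [14]. The lower bound uses the connection between random constraints and dense subhypergraphs due to Feige [15] and Applebaum [16].

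Section II introduces the model and the sample dimension. Section III treats scenarios that are sets of failed elements and contains the main argument. Sections IV and V deal with the two risk criteria.

## II. Preliminaries

Let $E=\{e_1,\dots,e_n\}$ and $\emptyset\ne\Phi\subseteq2^E$. Element $e_i$ costs $c_{ij}\ge0$ under scenario $S_j$, $j\in[K]$, and $f(X,S_j)=\sum_{e_i\in X}c_{ij}$. The set $\mathbb P\neq\emptyset$ consists of the probability vectors $\boldsymbol p$ with $l_j\le p_j\le u_j$. We put $U=\sum_ju_j$, write $\mathrm F(X,\boldsymbol p)$ for the random cost of $X$, and write $N$ for the input size.

The worst-case value at risk is
$$V_\alpha(X)=\max_{\boldsymbol p\in\mathbb P}\min\{t:\Pr[\mathrm F(X,\boldsymbol p)\le t]\ge\alpha\}.$$
For a given $X$, start from the lower bounds and assign the remaining probability greedily to the most expensive scenarios. The resulting vector maximizes $\Pr[\mathrm F(X,\boldsymbol p)>t]$ for all $t$ at once. Hence the worst-case lower $\alpha$-mean equals
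$$M_\alpha(X)=\frac1\alpha\int_0^\alpha V_\xi(X)\,\mathrm d\xi,\tag{1}$$
and both criteria can be evaluated in polynomial time. Both are nondecreasing in $\alpha$.

Fix a rational $\alpha\in(0,1)$. An algorithm has *ratio $\rho$ with loss $\varepsilon$* if, with probability at least $2/3$, it returns $Y\in\Phi$ such that
$$V_{\alpha-\varepsilon}(Y)\le\rho\min_{X\in\Phi}V_\alpha(X).$$
A *bicriteria scheme* has ratio $1+\varepsilon$ with loss $\varepsilon$ and runs in polynomial time for every fixed $\varepsilon\in(0,\alpha)$. We use the same terms for $M_\alpha$.

Throughout, $\mathcal P$ is polynomially solvable. We only use this to find a solution disjoint from a given set, or to learn that there is none.

For sets $H_1,\dots,H_s\subseteq E$ let
$$D(H_1,\dots,H_s)=\min_{X\in\Phi}|\{i:H_i\cap X\ne\emptyset\}|.$$
This number can be computed by solving $\mathcal P$ at most $2^s$ times. It is monotone in each set, and replacing one set changes it by at most 1. For a random set $H$, put $y_H(s)=\mathbf E[D(H_1,\dots,H_s)]/s$, where the $H_i$ are independent copies of $H$. Deleting a random copy shows that $y_H$ is nondecreasing.

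Call $H$ *blocking* if it meets each $X\in\Phi$ with probability at least $1/2$. If a random set meets each solution with probability at least $1/r$, then the union of $r$ independent copies of it is blocking.

*Definition 1:* For $0<\beta\le1/4$, let $d_\beta(\Phi)$ be the least integer $s\ge1$ such that $y_H(s)\ge\beta$ for every blocking $H$. The *sample dimension* of $\Phi$ is $d(\Phi)=d_{1/4}(\Phi)$.

We need two consequences of standard concentration inequalities [17]. First, suppose that every solution contains one of $Q$ given sets, each of which $H$ meets with probability at least $\theta$. Hoeffding's maximal inequality gives
$$y_H(s)\ge\theta-\sqrt{(\ln Q)/(2s)}.\tag{2}$$
Thus $d(\Phi)\le8\ln|\Phi|+1=O(n)$, and $\lim_sy_H(s)\ge1/2$ for blocking $H$. Second, for blocking $H$ and $s\ge d(\Phi)$, the bounded differences inequality gives
$$\Pr[D(H_1,\dots,H_s)<s/8]\le e^{-s/32}.\tag{3}$$

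As an example, consider paths through a chain of $v$ pairs of parallel arcs, the structure behind the hardness proof in [4]. A single uniformly random arc is a blocking set. The value of $D$ is at most the number of pairs of copies that are distinct parallel arcs. So $y_H(v)\le\binom v2/(2v^2)<1/4$, and $d(\Phi)>v$.

## III. The Failure Probability Criterion

In this section a scenario is a set $H\subseteq E$, and a solution fails if it meets $H$. Put $Z(X)=\{H\subseteq E:H\cap X\ne\emptyset\}$. For a distribution $\nu$ on subsets of $E$, let $\mathrm{opt}(\nu)=\min_{X\in\Phi}\nu(Z(X))$. Distributions given to an algorithm are listed explicitly. We fix $\beta\in(0,1/4]$ and an integer $s\ge d_\beta(\Phi)$, both known to the algorithms.

### A. Random Tests

A *context* is a sequence of sets $G_1,\dots,G_s$ with a marked index $k$. Its *test* is the family
$$B=\{H:\ D(G_1,\dots,G_k\cup H,\dots,G_s)>D(G_1,\dots,G_s)\}.$$

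Let $\lambda$ be a distribution on subsets of $E$ and let $r\ge1$ be an integer. A *$(\lambda,r)$-context* is drawn as follows. Choose $k\in[s]$ and $j_1,\dots,j_s\in\{0,\dots,r-1\}$ uniformly and independently. For $i\ne k$, let $G_i$ be the union of $r+j_i$ samples from $\lambda$. Let $G_k$ be the union of $r+j_k-1$ samples. All samples are independent.

The next lemma shows that such tests can separate a distribution from one under which some unknown solution never fails.

*Lemma 1:* Suppose that $\mathrm{opt}(\nu)\ge1/r$, $\mathrm{opt}(\nu^*)=0$, and $\nu,\nu^*\le\rho\lambda$ pointwise. There is a distribution $\mathcal D$ on contexts such that
$$\mathbf E_{\mathcal D}[\nu(B)-\nu^*(B)]\ge\beta/r,\qquad \mathbf E_{\mathcal D}[\nu^*(B)]\le1/r.\tag{4}$$
Moreover, an event of probability $\omega$ under $\mathcal D$ has probability at least $\omega\rho^{-2rs}$ for a $(\lambda,r)$-context.

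*Proof:* Choose $j_1,\dots,j_s$ as above. Give the $i$th set $r$ main slots and $j_i$ extra slots, and let it be the union of their contents. Extra slots are always filled from $\nu^*$. Number the main slots $1,\dots,rs$. Let $\Delta_h$ be the expected value of $D$ when the first $h$ main slots are filled from $\nu$ and the others from $\nu^*$.

Since $\mathrm{opt}(\nu^*)=0$, we have $\Delta_0=0$. A union of $r$ samples from $\nu$ is blocking, and extra slots cannot decrease $D$. Hence $\Delta_{rs}\ge\beta s$.

To define $\mathcal D$, choose $h\in[rs]$ uniformly. Fill the main slots before $h$ from $\nu$ and those after $h$ from $\nu^*$. Leave slot $h$ empty and mark the set that owns it. Putting $H$ into this slot increases $D$ by 1 if $H\in B$, and by 0 otherwise. Therefore
$$\mathbf E[\nu(B)-\nu^*(B)\mid h]=\Delta_h-\Delta_{h-1}.$$
Averaging over $h$ gives the first inequality in (4).

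Now fix $h$. For $0\le j\le r$, let $g_j$ be the expected value of $D$ on the context when the marked set has $j$ extra slots. Then $\mathbf E[\nu^*(B)\mid h,j_k=j]=g_{j+1}-g_j$. Only one set depends on $j$, so $g_r-g_0\le1$. Averaging over $j$ gives the second inequality.

Finally, $(k,j_1,\dots,j_s)$ has the same law in both experiments. Given these numbers and $h$, fewer than $2rs$ slots are filled. They are independent, and each has a law bounded by $\rho\lambda$. ■

### B. Approximation Algorithm

*Theorem 1:* There is a randomized algorithm that, given $\nu$ and $\eta\in(0,1/2]$, returns $Y\in\Phi$ in time $2^{O(s/\beta^3)}$ times a polynomial in the input size and $1/\eta$. If $\mathrm{opt}(\nu)\le\eta$, then $\nu(Z(Y))\le200\eta/\beta^3$ with probability at least $1/2$.

*Proof:* To *erase* a family of sets is to move its probability to the empty set. Erasing never increases $\nu(Z(X))$. We first describe a *phase*. It starts with $\mathrm{opt}(\nu)\le\eta$, erases probability at most $95\eta/\beta^3$, and ends with $\mathrm{opt}(\nu)\le\eta/2$.

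Let $r=\lceil8/(\beta\eta)\rceil$, so that $8/\beta\le r\eta\le9/\beta$. A *trial* consists of $\lceil18/\beta^2\rceil$ steps. Each step draws a $(\nu,r)$-context for the current $\nu$, and erases its test $B$ if $\nu(B)\le5\eta/\beta$. So a trial erases probability at most $95\eta/\beta^3$.

Fix $X$ with $\nu(Z(X))\le\eta$ and write $Z=Z(X)$. Consider a step at which $\mathrm{opt}(\nu)\ge1/r$. Let $\nu^*$ be $\nu$ conditioned on the complement of $Z$, and apply Lemma 1 with $\lambda=\nu$ and $\rho=1/(1-\eta)$. Since $\nu^*\ge\nu$ outside $Z$, (4) yields
$$\mathbf E_{\mathcal D}[\nu(B\cap Z)]\ge\beta^2\eta/9,\qquad\mathbf E_{\mathcal D}[\nu(B\setminus Z)]\le\beta\eta/8.$$
The first variable is at most $\eta$, so it is at least $\beta^2\eta/18$ with probability at least $\beta^2/18$. The second exceeds $9\eta/(2\beta)$ with probability at most $\beta^2/36$. Thus, with $\mathcal D$-probability at least $\beta^2/36$, the test is erased and $\nu(Z)$ drops by at least $\beta^2\eta/18$. In the actual step this has probability at least
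$$\frac{\beta^2}{36}(1-\eta)^{2rs}\ge\frac{\beta^2}{36}\,4^{-18s/\beta}.$$
If all steps of a trial had this outcome, $\nu(Z)$ would reach zero. So a trial ends with $\mathrm{opt}(\nu)<1/r$ with probability at least $2^{-O(s/\beta^3)}$.

The result of a trial can be checked. Let $G$ be the union of $\lceil2/\eta\rceil$ samples from the final $\nu$. If $\mathrm{opt}(\nu)\ge\eta/2$, then $G$ is blocking and $y_G(s)\ge\beta$. If $\mathrm{opt}(\nu)<1/r$, then $y_G(s)\le\lceil2/\eta\rceil/r<\beta/2$. We estimate $y_G(s)$ within $\beta/4$ by sampling, and accept the trial if the estimate is below $3\beta/4$. A phase repeats trials, each from its initial distribution, until one is accepted. Because of this check, the running times of successive phases add rather than multiply.

Let $m$ be the size of the support of the input distribution. The algorithm first erases all sets of probability below $\eta/m$. It then runs phases with parameters $\eta,\eta/2,\eta/4,\dots$ until the parameter is below $\eta/m$. At this point $\mathrm{opt}(\nu)=0$, and solving $\mathcal P$ gives a solution $Y$ disjoint from all remaining sets. Thus $Y$ meets only erased sets, whose original probability is at most $\eta+190\eta/\beta^3\le200\eta/\beta^3$.

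Allow $2^{O(s/\beta^3)}m$ trials per phase, and a number of samples polynomial in $s$, $m$ and $1/\beta$ per estimate. Then, with probability at least $1/2$, all estimates are accurate and every phase accepts a trial. If the algorithm cannot continue, it returns an arbitrary solution. ■

### C. Matching an Arbitrary Solution

A solution with a small value at risk need not minimize the failure probabilities that we shall construct. We therefore need to match any solution, scenario by scenario, without knowing it.

*Theorem 2:* There is a randomized algorithm that, given a distribution $\mu$ and $\gamma\in(0,1)$, returns $Y\in\Phi$ such that, for every fixed $X\in\Phi$,
$$\Pr\big[\mu(Z(Y)\setminus Z(X))\le\gamma\big]\ge2^{-O(s/(\beta^{11}\gamma^3))}.\tag{5}$$
Its running time is $2^{O(s/\beta^3)}$ times a polynomial in the input size and $1/\gamma$.

*Proof:* Let $\nu_0$ be the equal mixture of $\mu$ and the point mass at $\emptyset$. Put
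$$\eta=\gamma\beta^3/800,\quad r=\lceil1/\eta\rceil,\quad\sigma=\beta/(2r),\quad R=\lceil3/\sigma^2\rceil.$$
Starting from $\nu=\nu_0$, perform $R$ rounds of the following steps.

1. Run the algorithm of Theorem 1 on $(\nu,\eta)$ and record its output $Y$.
2. With probability $1/2$, let $B$ be the complement of $Z(Y)$. Otherwise let $B$ be the test of a $((\nu+\nu_0)/2,r)$-context.
3. Multiply $\nu$ on $B$ by $1-\sigma/2$ and normalize.

Return the solution recorded in a uniformly random round.

Fix $X$, and let $\nu^*$ be $\nu_0$ conditioned on the complement of $Z(X)$. Then $\nu^*\le2\nu_0$ and $\mu(Z(Y)\setminus Z(X))\le2\nu^*(Z(Y))$. Call a round *useful* if
$$\nu^*(Z(Y))\le\gamma/2\quad\text{or}\quad\nu(B)-\nu^*(B)\ge\sigma.\tag{6}$$

We claim that, whatever the history, a round is useful with probability at least $\frac\sigma24^{-2rs}$. Suppose first that $\mathrm{opt}(\nu)\le\eta$. With probability at least $1/4$, we have $\nu(Z(Y))\le\gamma/4$ and $B$ is the complement of $Z(Y)$. Then (6) holds because $\sigma\le\gamma/4$. If instead $\mathrm{opt}(\nu)>\eta$, Lemma 1 applies with $\rho=4$. Under $\mathcal D$, the variable $\nu(B)-\nu^*(B)$ is at most 1 and has mean at least $2\sigma$. So it is at least $\sigma$ with probability at least $\sigma$, and the claim follows.

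The relative entropy $\sum_H\nu^*(H)\ln(\nu^*(H)/\nu(H))$ is nonnegative and is initially at most $\ln2$. When the second condition in (6) holds, step 3 changes it by
$$-\nu^*(B)\ln\Big(1-\frac\sigma2\Big)+\ln\Big(1-\frac\sigma2\nu(B)\Big)\le\frac{\sigma^2}4-\frac\sigma2\big(\nu(B)-\nu^*(B)\big)\le-\frac{\sigma^2}4.$$
This cannot happen in all $R$ rounds. Hence, if all rounds are useful, one of them records a solution satisfying the first condition. The probability of returning such a solution is at least $R^{-1}(\frac\sigma24^{-2rs})^R=2^{-O(sr^3/\beta^2)}$, which is (5). ■

Theorem 2 also shows that the constant $1/4$ in Definition 1 is immaterial. We use this fact in both the positive and the negative results.

*Corollary 1:* There is an absolute constant $c_0\geq 1$ such that $d(\Phi)\le c_0\beta^{-11}d_\beta(\Phi)$ for all $\Phi$ and all $\beta\in(0,1/4]$.

*Proof:* Choose $h\ge1$ with $h=O(\beta^{-11}d_\beta(\Phi))$ so that the probability in (5), for $s=d_\beta(\Phi)$, is at least $e^{-h/\gamma^3}$. Let $H$ be blocking, let $m>h$ be an integer, and put $\gamma=(h/m)^{1/5}$.

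Draw $2m$ copies of $H$, condition on them, and let $\mu$ be their empirical distribution. Let $W$ be a uniformly random half of the copies. Independently of $W$, draw $Y$ by Theorem 2.

Let $\mathcal E$ be the event $D(W)/m<\mathrm{opt}(\mu)-3\gamma$. For $W$ in this event, apply (5) to a solution attaining $D(W)$. With probability at least $e^{-h/\gamma^3}$, the fraction of $W$ met by $Y$ is at most $D(W)/m+2\gamma$, which is less than $\mu(Z(Y))-\gamma$. For each fixed $Y$, such a deviation has probability at most $e^{-2\gamma^2m}$, by Hoeffding's inequality for sampling without replacement. Hence
$$\Pr[\mathcal E]\le e^{h/\gamma^3-2\gamma^2m}=e^{-h/\gamma^3}\le\gamma.$$

Taking expectations gives $y_H(2m)\le y_H(m)+4(h/m)^{1/5}$. Summing over $m,2m,4m,\dots$ gives $1/2\le y_H(m)+31(h/m)^{1/5}$. So $y_H(m)\ge1/4$ once $m\ge124^5h$. ■

## IV. The Value at Risk Criterion

From now on the algorithms are given an integer $d\ge d(\Phi)$. They use Section III with $\beta=1/4$ and $s=d$.

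### A. Approximation Scheme

*Lemma 2:* Let $T$ be a nonempty finite set of nonnegative numbers and let $\delta\in(0,1)$. In time $2^{O(d|T|^3U^3/\delta^6)}$ times a polynomial, one can compute a random list of solutions with the following property. For every fixed $X\in\Phi$, with probability at least $0.8$, the list contains $Y$ such that
$$V_\xi(X)\le t\ \Longrightarrow\ V_{\xi-\delta}(Y)\le(1+\delta)t\qquad\text{for all }t\in T,\ \xi\in(\delta,1].$$

*Proof:* For $j\in[K]$ and $t>0$, let $H_{jt}$ contain each $e_i$ independently with probability $\min\{1,c_{ij}/(2t)\}$. Let $H_{j0}=\{e_i:c_{ij}>0\}$. Call $(j,t)$ *bad* for $(X,Y)$ if $f(X,S_j)\le t$ and $f(Y,S_j)>(1+\delta)t$.

For a bad pair with $t>0$, the set $H_{jt}$ avoids $X$ with probability at least $1/2$. The cost of $Y\setminus X$ exceeds $\delta t$, so, independently, $H_{jt}$ meets $Y\setminus X$ with probability at least $1-e^{-\delta/2}\ge\delta/3$. Hence $H_{jt}\in Z(Y)\setminus Z(X)$ with probability at least $\delta/6$. For $t=0$ this probability is 1.

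Draw $O((n+\log(K|T|))/\delta)$ copies of every $H_{jt}$. There are at most $4^n$ pairs $(X,Y)$. By the Chernoff bound, with probability at least $0.9$, the following holds for all of them and all their bad pairs $(j,t)$: a fraction at least $\delta/12$ of the copies of $H_{jt}$ lies in $Z(Y)\setminus Z(X)$.

Let $\mu$ choose $j$ with probability $u_j/U$, then a uniform $t\in T$, and then a uniform copy of $H_{jt}$. Run the algorithm of Theorem 2 with $\gamma=\delta^2/(12|T|U)$, repeating it $2^{O(d/\gamma^3)}$ times. With probability at least $0.9$, some output satisfies $\mu(Z(Y)\setminus Z(X))\le\gamma$. For this $Y$ and every $t\in T$,
$$\sum_{j:\,(j,t)\text{ bad}}u_j\le\frac{12|T|U\gamma}{\delta}=\delta.$$
Therefore $\Pr[\mathrm F(Y,\boldsymbol p)\le(1+\delta)t]\ge\Pr[\mathrm F(X,\boldsymbol p)\le t]-\delta$ for every $\boldsymbol p\in\mathbb P$. ■

Let $T_\delta$ consist of 0 and the numbers $c_{ij}(1+\delta)^k$ with $0\le k\le\lceil\log_{1+\delta}n\rceil$. A positive cost $f(X,S_j)$ lies between its largest summand and $n$ times that summand. So every $V_\xi(X)$ can be rounded up to a member of $T_\delta$ within a factor of $1+\delta$.

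*Theorem 3:* Let $\mathcal P$ be polynomially solvable. Given $d\ge d(\Phi)$ and $\varepsilon\in(0,\alpha)$, a randomized algorithm approximates the worst-case value at risk with ratio $1+\varepsilon$ and loss $\varepsilon$ in time $2^{O(dU^3/\varepsilon^6)}N^{O(1)}$.

*Proof:* Put $\delta=\varepsilon/3$. Apply Lemma 2 to $T=\{t\}$ for each $t\in T_\delta$, and return the listed solution with the smallest $V_{\alpha-\varepsilon}$. Let $X$ be optimal and let $t$ be the rounded value of $V_\alpha(X)$. With probability at least $0.8$, the list for this $t$ contains $Y$ with $V_{\alpha-\delta}(Y)\le(1+\delta)^2V_\alpha(X)\le(1+\varepsilon)V_\alpha(X)$. ■

### B. Cuts and Cycles

A *$k$-cut* of a graph or hypergraph is the set of edges crossing a partition of the vertices into $k$ nonempty parts. Global cuts are the case $k=2$.

*Theorem 4:* Consider instances with $v$ vertices and $n$ edges. The sample dimension is $O(\log v)$ for $k$-cuts in graphs and hypergraphs with fixed $k\ge2$, and $O(\log(v+n))$ for cycles in undirected graphs. Hence these problems have bicriteria schemes for bounded $U$ and any number of scenarios.

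*Proof:* Let $H$ be blocking. For cuts we use a contraction argument, in the spirit of [8]. Add copies of $H$ one at a time to the edgeless hypergraph. Let $c$ be the current number of components and put $g=\max\{c-k+1,0\}$. Some $k$-cut avoids all the copies added so far exactly when $g\ge1$.

Suppose that $g\ge1$. The boundaries of any $k-1$ components together form a $k$-cut. So we can select $c-k+2=g+1$ components whose boundaries $H$ meets with probability at least $1/(2k)$ each. If the next copy meets $x$ of these boundaries, then $c$ drops by at least $x/2$. So does $g$, because $x\le2g$. Thus $g$ shrinks in expectation by the factor $1-1/(4k)$, and some $k$-cut avoids $m$ given copies with probability at most $ve^{-m/(4k)}$.

Choose $\beta=\beta(k)\le1/4$ so small that, for every $s$, the set $[s]$ has at most $e^{s/(16k)}$ subsets of size at most $2\beta s$. For $s=\lceil16k\ln(2v)\rceil$, a union bound over the complements of these subsets gives
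$$\Pr[D(H_1,\dots,H_s)\le2\beta s]\le e^{s/(16k)}\,v\,e^{-s/(8k)}\le1/2.$$
Hence $d_\beta(\Phi)\le s$.

For cycles we adapt an idea of [10]. Call a path *light* if $H$ meets it with probability below $1/4$. Two different light paths with the same ends would contain a cycle met with probability below $1/2$. So there are at most $v^2$ light paths, including those without edges. Walk along any cycle and take its longest light initial segment together with the next edge. This is one of at most $v^2n$ sets, each met with probability at least $1/4$. By (2), $d_{1/8}(\Phi)=O(\log(v+n))$.

In both cases Corollary 1 and Theorem 3 finish the proof. ■

Neither the loss nor the restriction on $U$ can simply be dropped, even for global cuts in graphs. Without the loss, any finite ratio would solve the minimum label cut problem: use one 0–1 scenario per label, and adjust the level with an all-zero and an all-one scenario. That problem has no polynomial algorithm under the Exponential Time Hypothesis [18], taken in its randomized form for randomized algorithms.

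If all intervals are $[0,1]$, then every $V_\xi$ is the maximum cost. Take one scenario per vertex, with unit costs on its incident edges. A ratio below 2, with any loss, would then decide the NP-complete MATCHING CUT problem [19].

### C. Hardness of Approximation

We now show that a large sample dimension is an obstacle whatever the structure of $\Phi$. For $a\in(0,1)$ put
$$r=\lceil8\ln(8/a)\rceil,\qquad\beta=\frac1{60r},\qquad L(a)=4c_0\beta^{-11}=O(\log^{11}(2/a)).$$

For constants $\theta,a\in(0,1)$, an instance of GAP$(\theta,a)$ consists of a probability vector $\pi$ on $[m]$ and a distribution on triples in $[m]^3$. For $A\subseteq[m]$, let $e(A)$ be the probability that all entries of a random triple lie in $A$. We must distinguish two cases.

- **Yes:** some $A$ has $\pi(A)\le\theta$ and $e(A)\ge a$.
- **No:** every $A$ with $\pi(A)\le L(a)\theta$ has $e(A)\le a/8$.

*Lemma 3:* Fix $\alpha$, $\theta$ and $a$. There are $\varepsilon_0\in(0,\alpha)$ and $C>0$ such that, for every $\Phi$ with $d(\Phi)\ge Cm$, an instance of GAP$(\theta,a)$ on $[m]$ can be mapped to $O(n)$ equally likely 0–1 scenarios for $\Phi$. With probability at least $0.8$:

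- in the yes case, $V_\alpha(X)=0$ for some $X\in\Phi$;
- in the no case, $V_{\alpha-\varepsilon_0}(Y)>0$ and $M_{\alpha-\varepsilon_0}(Y)>0$ for all $Y\in\Phi$.

The map runs in randomized polynomial time, given $O(n)$ independent copies of a random set that depends only on $\Phi$ and $a$.

*Proof:* Write $d=d(\Phi)$ and $s=d_\beta(\Phi)-1$. By Corollary 1, for large $C$ we have $s\ge2d/L(a)\ge2m$. We may also assume that $2^me^{-d/32}\le0.1$. By the minimality of $d_\beta(\Phi)$, some blocking $H$ has $y_H(s)<\beta$. In particular, all solutions are nonempty.

Give each $i\in[m]$ a group of $\lfloor\pi_is/(2\theta)\rfloor+1$ independent copies of $H$. Define a random set $G$ as follows. Draw a triple, draw $r$ uniformly random members of the group of each of its three entries, and take the union of these $3r$ sets.

Assume the yes case. The groups in $A$ hold at most $s/2+m\le s$ copies. Choose $X$ uniformly among the solutions that meet the fewest of these copies. By symmetry and the monotonicity of $y_H$, each of these copies meets $X$ with probability less than $\beta$. Given that the triple lies in $A$, the set $G$ therefore meets $X$ with probability at most $3r\beta=1/20$. By Markov's inequality, with probability at least $0.9$ over the groups, there is a solution that $G$ avoids with probability at least $a/2$.

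Assume the no case. By (3), with probability at least $0.9$, every solution meets at least one eighth of the copies in every collection of groups holding at least $d$ copies. Given $Y\in\Phi$, let $A$ index the groups in which $Y$ meets less than one eighth of the copies. These groups hold fewer than $d$ copies, so $\pi(A)\le2\theta d/s\le L(a)\theta$. Hence $G$ avoids $Y$ with probability at most
$$e(A)+(7/8)^r\le a/4.$$

It remains to move this gap to level $\alpha$, which we do by padding, as in [4]. Let $\lambda=\min\{\alpha,1-\alpha\}$ and $\varepsilon_0=\lambda a/16$. Let $G'$ be $G$ with probability $\lambda$, the empty set with probability $\alpha-7\varepsilon_0$, and $E$ otherwise. The two bounds on the avoidance probability become $\alpha+\varepsilon_0$ and $\alpha-3\varepsilon_0$.

Draw $O(n/\varepsilon_0^2)$ copies of $G'$ and use their characteristic vectors as scenarios. With probability at least $0.9$, the avoidance frequencies of all solutions are within $\varepsilon_0$ of their probabilities. In the yes case, some solution then costs zero with probability at least $\alpha$. In the no case, every solution costs zero with probability at most $\alpha-2\varepsilon_0$. ■

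We now state the hypothesis. Consider $\Delta v$ equations $x_i+x_j+x_k=b$ over $\mathrm{GF}(2)$, with all indices independent and uniform in $[v]$. In the *null* model, the right-hand sides are uniformly random. In the *planted* model, they are computed from a uniformly random assignment, and each is then flipped independently with probability $1/4$.

*Hypothesis X:* For every positive integer $\Delta$ and every $\delta>0$ there is $c>0$ such that, for all large $v$, no circuit of size $2^{cv}$ distinguishes the two models with advantage $\delta$.

This is an exponential, nonuniform version of the assumptions of Feige [15] and Alekhnovich [20]. It is stronger than P≠NP. It is supported by the linear lower bounds for the Lasserre hierarchy in [21].

For a worst-case alternative we use the Small Set Expansion Hypothesis (SSEH) [22]. In a weighted graph, let $\pi(A)$ be the normalized volume of $A$ and $e(A)$ the fraction of edge weight inside $A$. The main theorem of [23], with Gaussian noise stability bounded by hypercontractivity, has the following consequence. Under SSEH there is $\kappa\in(0,1]$ such that, for all integers $q\geq2$ and all $\gamma>0$, it is NP-hard to distinguish the following two cases:

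- some $A$ has $\pi(A)=1/q$ and $e(A)\ge1/(2q)$;
- every $A$ has $e(A)\le\pi(A)^{1+\kappa}+\gamma$.

*Theorem 5:* Fix $\alpha\in(0,1)$. Under each of the assumptions below there is $\varepsilon_0>0$ for which the stated conclusion holds. It applies to every problem $\mathcal P$ and every randomized algorithm with a finite ratio and loss $\varepsilon_0$, even on inputs with $O(n)$ equally likely 0–1 scenarios.

(a) Under Hypothesis X, let $t(\Phi)$ be the maximum, over such inputs for $\Phi$, of the running time plus the input size. Then $t(\Phi)\ge2^{cd(\Phi)}$ whenever $d(\Phi)$ is sufficiently large, where $c>0$ depends only on $\alpha$.

(b) Assume SSEH and NP $\not\subseteq$ P/poly. If, for every $m$, the problem has an instance of size $m^{O(1)}$ with $d(\Phi)\ge m$, then the algorithm is not polynomial.

*Proof:* Apply the algorithm to the scenarios of Lemma 3, and accept if its output has $V_{\alpha-\varepsilon_0}=0$. This accepts yes instances with probability at least $0.8\cdot\frac23>0.53$, and no instances with probability at most $0.2$.

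(a) Fix a large integer $\ell$ and put $q=2^\ell$, $\theta=1/q$ and $a=\frac12(3/16)^\ell$. Since $L(a)=O(\ell^{11})$ and $1/8<3/16$, we may assume that $(L(a)\theta)^3\le a/16$. Let $\Delta=\lceil256q/a^2\rceil$ and $v=\lfloor d(\Phi)/(Cq)\rfloor$.

Take $\ell$ systems with common left-hand sides, which are otherwise independent and are either all null or all planted. Each equation now has a right-hand side $b\in\mathrm{GF}(2)^\ell$. Let $\pi$ be uniform on $[v]\times\mathrm{GF}(2)^\ell$. A random triple is $((i,x),(j,y),(k,z))$, where $(i,j,k,b)$ is a uniformly chosen equation and $(x,y,z)$ is uniform subject to $x+y+z=b$.

In the planted case, the graph $A$ of the $\ell$ assignments has $\pi(A)=\theta$. Each equation with no flipped bit contributes one of its $q^2$ triples to $A$. So $e(A)\ge a$ with probability $1-o(1)$.

In the null case, for a fixed $A$, the number $e(A)$ is an average of $\Delta v$ independent variables in $[0,1]$ with mean $\pi(A)^3$. By Hoeffding's inequality, $e(A)\le\pi(A)^3+a/16$ holds for all $A$ with probability at least $1-2^{qv}e^{-2qv}$. We then have a no instance.

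The two cases are thus distinguished with advantage at least $0.3$. Replace the $\ell$ systems one at a time. The other $\ell-1$ systems can be generated from the left-hand sides, so we obtain a distinguisher for a single system with advantage $0.3/\ell$. Its random bits and the copies of $H$ are independent of its input, and can be fixed by averaging. This gives a circuit of size $t(\Phi)^{O(1)}$. Since $v=\Omega(d(\Phi))$, Hypothesis X gives the bound.

(b) Regard an edge as a triple by repeating one end. Put $\theta=1/q$, $a=1/(2q)$ and $\gamma=a/16$. For a large constant $q$ we have $(L(a)/q)^{1+\kappa}\le a/16$, so GAP$(\theta,a)$ is NP-hard. Suppose that the algorithm is polynomial. Repeat the test above until its error is exponentially small. Then fix the random bits and the copies of $H$ so that it is correct on all yes and no instances of a given length. This gives polynomial circuits for an NP-hard problem. ■

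Theorems 3 and 5(a) yield the classification.

*Corollary 2:* Assume Hypothesis X. Let $\mathcal P$ be polynomially solvable, fix $\alpha\in(0,1)$, and restrict the inputs to $U\le U_0$ for a constant $U_0\ge1$. The worst-case value at risk has a bicriteria scheme if and only if $d(\Phi)$ is at most logarithmic in the size of the deterministic instance. Otherwise, for some constant loss, no randomized polynomial algorithm has any finite ratio.

## V. The Lower α-Mean Criterion

The lower $\alpha$-mean depends on all quantiles below $\alpha$, so we apply Lemma 2 to several of them at once.

*Theorem 6:* Let $\mathcal P$ be polynomially solvable. Given $d\ge d(\Phi)$ and $\varepsilon\in(0,\alpha)$, a randomized algorithm approximates the worst-case lower $\alpha$-mean with ratio $1+\varepsilon$ and loss $\varepsilon$ in time
$$2^{O(dU^3/(\alpha\varepsilon)^9)}N^{O(1/(\alpha\varepsilon))}.$$
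Theorems 4 and 5 and Corollary 2 also hold for this criterion, under their stated assumptions.

*Proof:* Put $\delta=\alpha\varepsilon/10$. Apply Lemma 2 to every nonempty $T\subseteq T_\delta$ with $|T|\le1/\delta$, and return the listed solution with the smallest $M_{\alpha-\varepsilon}$.

Let $X$ be optimal, and consider the levels $\alpha_i=\alpha-i\delta$, $i\geq0$, that exceed $\delta$. One of the sets $T$ consists of the rounded values $V_{\alpha_i}(X)$. With probability at least $0.8$, its list contains $Y$ with $V_{\alpha_i-\delta}(Y)\le(1+\delta)^2V_{\alpha_i}(X)$ for all these levels.

For $0<\xi\le\alpha-2\delta$, some level lies in $(\xi+\delta,\xi+2\delta]$. Hence $V_\xi(Y)\le(1+\delta)^2V_{\xi+2\delta}(X)$. Integrating and using (1), we get
$$M_{\alpha-\varepsilon}(Y)\le M_{\alpha-2\delta}(Y)\le\frac{\alpha(1+\delta)^2}{\alpha-2\delta}M_\alpha(X)\le(1+\varepsilon)M_\alpha(X).$$

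For the lower bounds, note that $V_\alpha(X)=0$ implies $M_\alpha(X)=0$. Lemma 3 already covers $M_{\alpha-\varepsilon_0}$ in the no case, so the proof of Theorem 5 applies unchanged. ■

## VI. Conclusion

We have given one black-box method that approximates the value at risk and the lower $\alpha$-mean with a small loss of confidence. For fixed accuracy and bounded $U$, its running time is single exponential in the sample dimension. It is thus polynomial for global cuts, $k$-cuts with fixed $k$, and undirected cycles. Under Hypothesis X, it gives a polynomial scheme for every polynomially solvable problem that has one.

Several questions remain open. The constants in the exponents are large, and practical algorithms for cuts and cycles would have to exploit their structure. We do not know whether the factor $1+\varepsilon$ can be removed when the loss is kept. Finally, it would be desirable to derive the exact logarithmic threshold from a worst-case assumption.

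## References

[1] P. Kouvelis and G. Yu, *Robust Discrete Optimization and its Applications*. Kluwer, 1997.

[2] G. C. Pflug, "Some remarks on the Value-at-Risk and the Conditional Value-at-Risk," in *Probabilistic Constrained Optimization*. Kluwer, 2000, pp. 272–281.

[3] W. Ogryczak, "Robust decisions under risk for imprecise probabilities," in *Managing Safety of Heterogeneous Systems*. Springer, 2012, pp. 51–66.

[4] A. Kasperski and P. Zieliński, "A robust approach to a class of uncertain optimization problems with imprecise probabilities," in *Proc. FUZZ-IEEE*, 2016.

[5] A. Kasperski and P. Zieliński, "Combinatorial optimization problems with uncertain costs and the OWA criterion," *Theoretical Computer Science*, vol. 565, pp. 102–112, 2015.

[6] A. Armon and U. Zwick, "Multicriteria global minimum cuts," *Algorithmica*, vol. 46, 2006.

[7] K. Chandrasekaran, C. Chekuri, and W. Zhu, "Multiobjective hypergraph min-cut in quasi-polynomial time," arXiv:2609.04389, 2026.

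[8] M. Ghaffari, D. R. Karger, and D. Panigrahi, "Random contractions and sampling for hypergraph and hedge connectivity," in *Proc. SODA*, 2017.

[9] K. Chandrasekaran, C. Xu, and X. Yu, "Hypergraph k-cut in randomized polynomial time," in *Proc. SODA*, 2018.

[10] F. V. Fomin, P. A. Golovach, T. Korhonen, D. Lokshtanov, and G. Stamoulis, "Shortest cycles with monotone submodular costs," in *Proc. SODA*, 2023.

[11] C. Swamy, "Algorithms for probabilistically-constrained models of risk-averse stochastic optimization with black-box distributions," arXiv:0805.0389, 2008.

[12] W. Xie and S. Ahmed, "Bicriteria approximation of chance-constrained covering problems," *Operations Research*, vol. 68, 2020.

[13] J. Luedtke and S. Ahmed, "A sample approximation approach for optimization with probabilistic constraints," *SIAM Journal on Optimization*, vol. 19, 2008.

[14] L. Trevisan, M. Tulsiani, and S. Vadhan, "Regularity, boosting, and efficiently simulating every high-entropy distribution," in *Proc. CCC*, 2009.

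[15] U. Feige, "Relations between average case complexity and approximation complexity," in *Proc. STOC*, 2002.

[16] B. Applebaum, "Pseudorandom generators with long stretch and low locality from random local one-way functions," *SIAM Journal on Computing*, vol. 42, 2013.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[18] L. Jaffke, P. T. Lima, T. Masařík, M. Pilipczuk, and U. S. Souza, "A tight quasi-polynomial bound for Global Label Min-Cut," in *Proc. SODA*, 2023.

[19] V. Chvátal, "Recognizing decomposable graphs," *Journal of Graph Theory*, vol. 8, 1984.

[20] M. Alekhnovich, "More on average case vs approximation complexity," in *Proc. FOCS*, 2003.

[21] G. Schoenebeck, "Linear level Lasserre lower bounds for certain k-CSPs," in *Proc. FOCS*, 2008.

[22] P. Raghavendra and D. Steurer, "Graph expansion and the Unique Games Conjecture," in *Proc. STOC*, 2010.

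[23] P. Raghavendra, D. Steurer, and M. Tulsiani, "Reductions between expansion problems," in *Proc. CCC*, 2012.
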